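# A SHORT PROOF OF THE ITERATION BOUND FOR A CORRECTOR-PREDICTOR INTERIOR-POINT ALGORITHM FOR $P_*(\kappa)$-LINEAR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Darvay, Illés, Povh, and Rigó [*SIAM J. Optim.*, 30 (2020), pp. 2628–2658] gave a *corrector-predictor* (CP) *interior-point algorithm* (IPA) for the *linear complementarity problem* (LCP) with a $P_*(\kappa)$-matrix, based on the function $\varphi(t)=t-\sqrt t$. They proved that, with their default parameters and a strictly feasible start in their neighborhood of the central path, it reaches complementarity gap $\epsilon$ in $O\big((1+2\kappa)\sqrt n\log\frac{9n\mu^0}{8\epsilon}\big)$ iterations. We give a short, self-contained proof of this theorem with the same parameters and hypotheses. Both steps of the algorithm are treated as full Newton steps toward a target vector, and one elementary $1$-norm estimate is applied to each. Under the same hypotheses, the proof also determines the number of iterations to within one.

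**Key words.** corrector-predictor interior-point algorithm, $P_*(\kappa)$-linear complementarity problem, algebraically equivalent transformation, iteration complexity

**AMS subject classifications.** 90C51, 90C33

## 1. Introduction.

**1.1. The linear complementarity problem.** The LCP with data $M\in\mathbb R^{n\times n}$ and $\mathbf q\in\mathbb R^n$ asks for a solution of

$$-M\mathbf x+\mathbf s=\mathbf q,\qquad \mathbf x\mathbf s=\mathbf 0,\qquad \mathbf x,\mathbf s\ge\mathbf 0. \tag{LCP}$$

Products, quotients, and functions of vectors are taken coordinatewise, and $\mathbf e$ is the all-ones vector.

**1.2. Motivation.** The main theorem of Darvay, Illés, Povh, and Rigó [3, Theorem 5.9] bounds the number of iterations of a CP IPA whose search direction comes from an *algebraically equivalent transformation* (AET) of the central path equation. Their proof imports the analysis of the corrector step from two other papers and adds six lemmas. It also needs an inequality in $\kappa$ and $n$ involving nested radicals, whose verification is not displayed [3, subsection 5.4]. Much of this work goes into converting between the proximity measure of the algorithm and the vector $\mathbf x\mathbf s/\mu$. We show that most of these conversions can be avoided.

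**1.3. Related work.** Kojima et al. [10] introduced $P_*(\kappa)$-matrices and the basic estimates for their Newton systems. Miao [13] carried the predictor-corrector method of Mizuno, Todd, and Ye [14] over to this class. The AET technique is due to Darvay [2], and the function $t-\sqrt t$ to Darvay, Papp, and Takács [4]. Kheirfam [9] analyzed a predictor-corrector method based on $\sqrt t$. Related methods were later developed for symmetric cones [5] and weighted LCPs [1].

Illés, Rigó, and Török [7] analyzed short-step IPAs for a whole class of AET functions, and Lee and Yun [11] did so for infeasible IPAs. Ma, Végh, and Vladu [12] gave a simple analysis of a different Newton method through an operator norm characterization of the handicap. They also obtained a bound with square-root dependence on $1+\kappa$, at the cost of a higher power of $n$. We are not aware of an earlier simplification of the proof of [3, Theorem 5.9].

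The individual tools used below are known, and each is proved here.

- Newton steps toward a general target come from the target-following approach of Jansen et al. [8].
- Measuring centrality by a norm of $\mathbf x\mathbf s/\mu-\mathbf e$ is classical; see [13, 14].
- The estimate in Lemma 4.1 is a standard variant of [10, Lemma 3.4]; see also [6]. The sign argument in that lemma is folklore.
- The two scalar inequalities for $t-\sqrt t$ correspond to (5.23)–(5.24) and (5.26) in [3], and conditions of this type define the class in [7]. A Euclidean version of our bound (4.4) is (5.27) in [3].

**1.4. Contribution.** Our contribution is an arrangement of these tools that makes the proof short. It rests on two choices. First, we view the damped predictor step as a full Newton step toward the target $(1-\theta)\mathbf x^+\mathbf s^+$, so that one lemma covers both steps. Second, we carry the single quantity $\|\mathbf x\mathbf s/\mu-\mathbf e\|_1$ through the iteration. It controls positivity, the proximity measure, and the complementarity gap at once. The corrector brings it to at most $\tau/2$, where $\tau$ is the radius of the neighborhood, and the predictor adds at most $\tau/4$.

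The proof uses no scaled system, continuity argument, or cited result. It gives the theorem of [3] with an explicit constant for every $n\ge1$ (Theorem 4.4). For the same parameters and starting points, it also gives the iteration count to within one (Corollary 4.5).

Sections 2 and 3 recall the definitions and the algorithm. Section 4 contains the whole proof, and section 5 concludes.

## 2. LCPs with $P_*(\kappa)$-matrices.

DEFINITION 2.1 (Kojima et al. [10]). *For $\kappa\ge0$, the matrix $M$ is a $P_*(\kappa)$-matrix if every $\mathbf z\in\mathbb R^n$ satisfies*

$$(1+4\kappa)\sum_{i:\,z_i(M\mathbf z)_i>0}z_i(M\mathbf z)_i+\sum_{i:\,z_i(M\mathbf z)_i<0}z_i(M\mathbf z)_i\ \ge\ 0. \tag{2.1}$$

The least such $\kappa$ is the *handicap* of $M$. From now on $M$ is a $P_*(\kappa)$-matrix for a given $\kappa$, which need not be the least one. The set of strictly feasible points is

$$\mathcal F^+=\{(\mathbf x,\mathbf s):\ -M\mathbf x+\mathbf s=\mathbf q,\ \ \mathbf x,\mathbf s>\mathbf 0\}.$$

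## 3. The search directions and the CP IPA.

For $(\mathbf x,\mathbf s)\in\mathcal F^+$ and $\mu>0$, put $\mathbf v=\sqrt{\mathbf x\mathbf s/\mu}$. When $\mathbf v>\frac12\mathbf e$, put

$$\boldsymbol\eta=\frac{\mathbf v-\mathbf v^2}{2\mathbf v-\mathbf e},\qquad \delta(\mathbf x,\mathbf s,\mu)=\|\boldsymbol\eta\|_2 .$$

This $\delta$ is the proximity measure of [3]. Given $\tau>0$, we call $(\mathbf x,\mathbf s,\mu)$ *admissible* if

$$(\mathbf x,\mathbf s)\in\mathcal F^+,\qquad \mu>0,\qquad \mathbf v>\tfrac12\mathbf e,\qquad \delta(\mathbf x,\mathbf s,\mu)\le\tau .$$

Linearizing $\varphi(\mathbf x\mathbf s/\mu)=\varphi(\mathbf e)$ with $\varphi(t)=t-\sqrt t$ gives the corrector system

$$\Delta^c\mathbf s=M\Delta^c\mathbf x,\qquad \mathbf s\,\Delta^c\mathbf x+\mathbf x\,\Delta^c\mathbf s=2\mu\,\mathbf v\boldsymbol\eta. \tag{3.1}$$

At the corrected point $(\mathbf x^+,\mathbf s^+)$, the predictor system is

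$$\Delta^p\mathbf s=M\Delta^p\mathbf x,\qquad \mathbf s^+\Delta^p\mathbf x+\mathbf x^+\Delta^p\mathbf s=-\mathbf x^+\mathbf s^+. \tag{3.2}$$

These are the systems (4.4) and (4.6) of [3], written in the original variables by means of (4.5) and (4.7) there.

---

**Algorithm 3.1** (the CP IPA of [3, Algorithm 4.1]).

*Input:* $\epsilon>0$, $0<\theta<1$, $\tau>0$, and an admissible $(\mathbf x^0,\mathbf s^0,\mu^0)$ with $(\mathbf x^0)^T\mathbf s^0=n\mu^0$.

Set $(\mathbf x,\mathbf s,\mu):=(\mathbf x^0,\mathbf s^0,\mu^0)$. While $\mathbf x^T\mathbf s>\epsilon$, repeat:

1. (*Corrector*) Solve (3.1) and set $(\mathbf x^+,\mathbf s^+):=(\mathbf x+\Delta^c\mathbf x,\ \mathbf s+\Delta^c\mathbf s)$.
2. (*Predictor*) Solve (3.2) and set $(\mathbf x^p,\mathbf s^p):=(\mathbf x^++\theta\Delta^p\mathbf x,\ \mathbf s^++\theta\Delta^p\mathbf s)$.
3. (*Update*) Set $\mu^p:=(1-\theta)\mu$ and $(\mathbf x,\mathbf s,\mu):=(\mathbf x^p,\mathbf s^p,\mu^p)$.

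---

We write $(\mathbf x^k,\mathbf s^k,\mu^k)$ for the triple after $k$ iterations, so $\mu^k=(1-\theta)^k\mu^0$. If $\epsilon\ge n\mu^0$, no iteration is performed.

## 4. Analysis of the CP IPA.

Put $c=1+2\kappa\ge1$. The default parameters of [3], fixed throughout this section, are

$$\tau=\frac1{2(3+4\kappa)}=\frac1{2(1+2c)},\qquad \theta=\frac1{5c\sqrt n}.$$

Since $c\ge1$, they satisfy

$$\frac1{6c}\le\tau\le\frac16,\qquad \theta\le\frac15,\qquad cn\theta^2=\frac1{25c}<\frac\tau4. \tag{4.1}$$

The quantity we track is

$$\rho(\mathbf x,\mathbf s,\mu)=\Big\|\frac{\mathbf x\mathbf s}{\mu}-\mathbf e\Big\|_1 .$$

Note that $|\mathbf x^T\mathbf s/\mu-n|\le\rho$, and that $\rho<1$ implies $\mathbf x\mathbf s>\mathbf 0$.

**4.1. Technical lemma.** The first lemma describes a full Newton step toward an arbitrary positive target $\mathbf y$. It is the only place where (2.1) is used.

LEMMA 4.1. *Let $(\mathbf x,\mathbf s)\in\mathcal F^+$ and $\mathbf y>\mathbf 0$. The system*

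$$\Delta\mathbf s=M\Delta\mathbf x,\qquad \mathbf s\Delta\mathbf x+\mathbf x\Delta\mathbf s=\mathbf y-\mathbf x\mathbf s \tag{4.2}$$

*has a unique solution, and $\mathbf x'=\mathbf x+\Delta\mathbf x$, $\mathbf s'=\mathbf s+\Delta\mathbf s$ satisfy*

$$\|\mathbf x'\mathbf s'-\mathbf y\|_1\le\frac c2\sum_{i=1}^n\frac{(y_i-x_is_i)^2}{x_is_i}. \tag{4.3}$$

*If $\mathbf x'\mathbf s'>\mathbf 0$, then $(\mathbf x',\mathbf s')\in\mathcal F^+$.*

*Proof.* Any solution of (4.2) has $\mathbf x'\mathbf s'-\mathbf y=\Delta\mathbf x\Delta\mathbf s$. Let $P$ be the sum of the positive coordinates of this vector. By (2.1),

$$\|\Delta\mathbf x\Delta\mathbf s\|_1\le P+(1+4\kappa)P=2cP.$$

The inequality $4ab\le(a+b)^2$, with $a=s_i\Delta x_i$ and $b=x_i\Delta s_i$, gives $\Delta x_i\Delta s_i\le(y_i-x_is_i)^2/(4x_is_i)$. Summing over the positive coordinates yields (4.3).

For $\mathbf y=\mathbf x\mathbf s$, (4.3) gives $\Delta\mathbf x\Delta\mathbf s=\mathbf 0$. Then $s_i\Delta x_i$ and $x_i\Delta s_i$ have zero sum and zero product, so both vanish. Hence the square system (4.2) is nonsingular.

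Finally, suppose $\mathbf x'\mathbf s'>\mathbf 0$. The numbers $s_ix_i'$ and $x_is_i'$ have positive product and positive sum $x_is_i+y_i$, so both are positive. Also $-M\mathbf x'+\mathbf s'=\mathbf q$ by (4.2). ∎

**4.2. The corrector step.** The target of the corrector turns out to be within $\mu\delta^2$ of $\mu\mathbf e$ in the $1$-norm.

LEMMA 4.2. *If $(\mathbf x,\mathbf s,\mu)$ is admissible, then (3.1) has a unique solution, $(\mathbf x^+,\mathbf s^+)\in\mathcal F^+$, and $\rho(\mathbf x^+,\mathbf s^+,\mu)\le\tau/2$.*

*Proof.* Write $\delta=\delta(\mathbf x,\mathbf s,\mu)$. System (3.1) is (4.2) with $\mathbf y=\mu\mathbf w$, where

$$\mathbf w=\mathbf v^2+2\mathbf v\boldsymbol\eta=\frac{\mathbf v^2}{2\mathbf v-\mathbf e}=\mathbf e+\frac{(\mathbf v-\mathbf e)^2}{2\mathbf v-\mathbf e}\ \ge\ \mathbf e .$$

The last two expressions for $\mathbf w$ give $\mathbf w(\mathbf w-\mathbf e)=\boldsymbol\eta^2$. Hence $\mathbf 0\le\mathbf w-\mathbf e\le\boldsymbol\eta^2$, and so $\|\mathbf w-\mathbf e\|_1\le\delta^2$. The sum in (4.3) equals $\sum_i(2\mu v_i\eta_i)^2/(\mu v_i^2)=4\mu\delta^2$. Therefore

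$$\rho(\mathbf x^+,\mathbf s^+,\mu)\le\|\mathbf w-\mathbf e\|_1+\Big\|\frac{\mathbf x^+\mathbf s^+}{\mu}-\mathbf w\Big\|_1\le(1+2c)\delta^2\le(1+2c)\tau^2=\frac\tau2 . \tag{4.4}$$

As $\tau/2<1$, we have $\mathbf x^+\mathbf s^+>\mathbf 0$, and Lemma 4.1 gives $(\mathbf x^+,\mathbf s^+)\in\mathcal F^+$. ∎

**4.3. The predictor step.** The target of the predictor shrinks by the same factor as $\mu$, so only the Newton error can change $\rho$.

LEMMA 4.3. *If $(\mathbf x^+,\mathbf s^+)\in\mathcal F^+$, $\mu>0$, and $\rho(\mathbf x^+,\mathbf s^+,\mu)\le\tau/2$, then (3.2) has a unique solution, $(\mathbf x^p,\mathbf s^p)\in\mathcal F^+$, and $\rho(\mathbf x^p,\mathbf s^p,\mu^p)\le3\tau/4$.*

*Proof.* Multiplied by $\theta$, system (3.2) is (4.2) at $(\mathbf x^+,\mathbf s^+)$ with $\mathbf y=(1-\theta)\mathbf x^+\mathbf s^+$. The sum in (4.3) equals $\theta^2(\mathbf x^+)^T\mathbf s^+$. By (4.1),

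$$\frac{(\mathbf x^+)^T\mathbf s^+}{\mu}\le n+\frac1{12}\le\frac85\,n\le2(1-\theta)n.$$

Dividing (4.3) by $\mu^p=(1-\theta)\mu$ thus gives

$$\Big\|\frac{\mathbf x^p\mathbf s^p}{\mu^p}-\frac{\mathbf x^+\mathbf s^+}{\mu}\Big\|_1\le\frac{c\theta^2}{2(1-\theta)}\cdot\frac{(\mathbf x^+)^T\mathbf s^+}{\mu}\le cn\theta^2<\frac\tau4 .$$

By the triangle inequality, $\rho(\mathbf x^p,\mathbf s^p,\mu^p)\le3\tau/4<1$. So $\mathbf x^p\mathbf s^p>\mathbf 0$, and Lemma 4.1 gives $(\mathbf x^p,\mathbf s^p)\in\mathcal F^+$. ∎

**4.4. Complexity bound.** It remains to pass from $\rho$ back to $\delta$ and to count iterations.

THEOREM 4.4 (cf. [3, Theorem 5.9]). *Let $M$ be a $P_*(\kappa)$-matrix of order $n\ge1$, and let $\tau=\frac1{2(3+4\kappa)}$ and $\theta=\frac1{5(1+2\kappa)\sqrt n}$. Let $(\mathbf x^0,\mathbf s^0,\mu^0)$ be admissible with $(\mathbf x^0)^T\mathbf s^0=n\mu^0>\epsilon>0$. Then Algorithm 3.1 is well defined: all its linear systems are uniquely solvable, and all triples $(\mathbf x^+,\mathbf s^+,\mu)$ and $(\mathbf x^p,\mathbf s^p,\mu^p)$ are admissible. It stops after at most*

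$$\left\lceil5(1+2\kappa)\sqrt n\,\log\frac{9n\mu^0}{8\epsilon}\right\rceil$$

*iterations, at a point $(\mathbf x,\mathbf s)\in\mathcal F^+$ with $\mathbf x^T\mathbf s\le\epsilon$.*

*Proof.* Consider a triple with $(\mathbf x,\mathbf s)\in\mathcal F^+$, $\mu>0$, and $\rho\le3\tau/4\le1/8$. Then $v_i^2\ge7/8$. Hence $v_i>1/2$ and $(2v_i-1)(1+v_i)=v_i+(2v_i^2-1)>v_i$, so

$$|\eta_i|=\frac{v_i}{(2v_i-1)(1+v_i)}\,|1-v_i^2|\le|1-v_i^2| .$$

Thus $\delta\le\|\boldsymbol\eta\|_1\le\rho\le\tau$, and the triple is admissible. By Lemmas 4.2 and 4.3 and induction, the algorithm is well defined, and

$$\big|(\mathbf x^k)^T\mathbf s^k-n\mu^k\big|\le\tfrac34\tau\mu^k\le\tfrac18\mu^k \tag{4.5}$$

at every iterate. (For $k=0$ the left side is zero.) Consequently

$$(\mathbf x^k)^T\mathbf s^k\le\tfrac98\,n\mu^k\le\tfrac98\,n\mu^0\exp(-k\theta),$$

which is at most $\epsilon$ once $k\ge\frac1\theta\log\frac{9n\mu^0}{8\epsilon}$. ∎

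This completes the proof of the theorem of [3]. Because (4.5) is two-sided, it also gives a matching lower bound.

COROLLARY 4.5. *Under the hypotheses of Theorem 4.4, let $N$ be the number of iterations performed, and let $K$ be the least integer with $(1-\theta)^Kn\mu^0\le\epsilon$. Then $|N-K|\le1$.*

*Proof.* Write $\mu^j=(1-\theta)^j\mu^0$ for every integer $j$. We have $\frac34\tau<\frac3{16c}<\frac1{5c}\le n\theta$ and $1+\theta<(1-\theta)^{-1}$. So (4.5) gives

$$n\mu^{k+1}<(\mathbf x^k)^T\mathbf s^k<n\mu^{k-1}\qquad(0\le k\le N).$$

Taking $k=N$ gives $n\mu^{N+1}<\epsilon$, so $K\le N+1$. Taking $k=N-1\ge0$ gives $\epsilon<n\mu^{N-2}$, so $K\ge N-1$. ∎

## 5. Conclusions and future research.

The iteration bound of [3] follows from one estimate for a Newton step, applied twice, and two scalar inequalities for the function $t-\sqrt t$. The parameters and hypotheses are unchanged, and so is the order of the bound.

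Section 7 of [3] asks whether a finer analysis could replace $\kappa$ by $\log\kappa$ in the bound. By Corollary 4.5 this is impossible for the default value of $\theta$, since the iteration count is then fixed to within one by $n$, $\kappa$, and $\mu^0/\epsilon$. Our argument does not cover longer or adaptive steps, such as those of the implementation in [3, section 6], and it does not settle the question for them.
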